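\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\vspace*{2mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Dist}{\mathit{Dist}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Discrimination of all attractors by few sensor nodes\\ in random Boolean networks with logarithmic expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about a Boolean network is how many nodes must be watched in order to tell all of its attractors apart. Here, we answer it for $n$-node networks with independent, uniformly random update functions on any wiring diagram that expands by a factor $C\log n$, where $C$ is a large constant. This includes Kauffman's model when the in-degree is at least a large multiple of $\log n$. For fixed $K$, the minimum number of sensor nodes that discriminate all attractors with at most $K$ noisy nodes each converges in distribution to an explicit finite random variable. It equals the trivial lower bound $2K+1$ with limiting probability about $0.896$. The proof rests on a Boolean delay embedding theorem. If $C$ is large in terms of $\varepsilon$, then with high probability $(2+\varepsilon)n$ consecutive values of any one node determine the current state of every trajectory, except for confusion among states on attractors of period $O(\log n)$. The constant $2$ is optimal.
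\end{abstract}

\section{Introduction}

In a Boolean network (BN), each gene is on or off and is updated by a Boolean function of its regulators, and the attractors serve as models of cell types \cite{kauffman}. Since only a few genes can be monitored, one would like to know how many \emph{sensor nodes} are needed. For several natural classes of BNs, recovering the initial state requires a constant fraction of all nodes \cite{sun}. Cheng, Tamura, Ching and Akutsu \cite{cheng17} studied the weaker task of deciding which attractor the network is in, and proved that two nodes, but not always one, suffice for a pair of attractors. Cheng, Ching, Guo and Akutsu \cite{cheng21} allowed $K$ noisy nodes per attractor and gave algorithms that select sensor nodes from a given list of attractors.

The hope behind this approach is that very few sensor nodes discriminate \emph{all} attractors of a typical large network. There is empirical support for it \cite{borriello}. However, bounds in terms of the number of attractors are useful only if that number can be estimated, and the structural bound given by a feedback vertex set \cite{fiedler} is close to $n$ for well connected networks. In the chaotic phase of Kauffman's model, the attractors are predicted to be exponentially long \cite{bastolla}, and we know of no rigorous estimate of their number that would help.

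In this paper, we prove that a bounded number of sensor nodes suffices for uniformly random update functions on any wiring diagram with sufficiently large logarithmic expansion (Definition~\ref{def:exp}). With high probability, \emph{every} node discriminates every attractor of period greater than $c\log n$ from all other attractors, for a constant $c$. For fixed $K$, we determine the limiting distribution of the optimal value of the problem of \cite{cheng21} (Theorem~\ref{thm:att}). In contrast, if no out-degree exceeds $n/2$, recovering the initial state of the same network requires all $n$ nodes (Proposition~\ref{prop:obs}). We also find the sharp length of observation (Theorem~\ref{thm:traj}). Apart from short attractors, $r\le\log n$ sensor nodes determine the current state of every trajectory after about $2n/r$ steps. A constant factor more steps allows any fixed fraction below $1/4$ of the readings to be wrong.

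Theorem~\ref{thm:traj} concerns reconstructibility \cite{fornasini}. It is a Boolean counterpart of the delay embedding theorems \cite{takens,sauer}, in which short periodic orbits also play a special role; see \cite{joly} for generic observation of networks of differential equations. Distinguishability of states in random automata \cite{trakh} and the cycles of random maps \cite{harris} are classical subjects, but there every state has its own independent transition. A BN of logarithmic in-degree has only polynomially many random table entries. They are shared by all $2^n$ trajectories, and we must control every trajectory, including those that nearly return to their own past. We start from the usual summation over configurations, used for cycles in \cite{samuelsson} and for fixed points in \cite{marcus}. The new ingredients are a precise form of this summation for polynomially many states (Lemma~\ref{lem:key}) and a proof that, after a near return, a trajectory quickly moves away and stays away for a long time (Lemma~\ref{lem:sep}). The long attractors are never counted.

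We remark that our constants are large, and that nothing is claimed for bounded in-degree or for biased or canalyzing functions. As in \cite{cheng21}, noise affects the readings and not the dynamics. The results say what the readings determine; they do not give an efficient decoder.

\section{Random Boolean Networks with Noisy Nodes}

\begin{table}[t]
\caption{List of Notations}\label{tab:not}
\begin{center}
\begin{tabular}{cl}
\hline\hline
$V$, $n$ & Set of nodes and its size\\
$\Gamma^-(A)$, $\Gamma^+(A)$ & Nodes with an edge to, resp.\ from, some node of $A\subseteq V$\\
$D(x,y)$, $H(x,y)$ & Set of nodes where states $x,y$ differ, and its size\\
$h$ & Binary entropy function ($\log$ is to base 2)\\
$\beta(d)$ & $\sum_{i\le d}\binom ni$, the size of a Hamming ball of radius $d$\\
$\kappa$, $\psi(d)$ & $C\log n$ and $\min\{\kappa d,n/2\}$\\
$L$ & $\lfloor n^2/5\rfloor$\\
\hline
\end{tabular}
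\end{center}
\end{table}

Table~\ref{tab:not} collects the main notations. Let $G$ be a directed graph on $V$, with loops allowed. The \emph{random BN on $G$} is the map $F:\{0,1\}^V\to\{0,1\}^V$ whose $v$-th coordinate is a uniformly random Boolean function of the coordinates in $\Gamma^-(v)$. These functions are independent and are chosen once. A \emph{trajectory} is a sequence with $x_{t+1}=F(x_t)$, and an \emph{attractor} is a cycle of $F$.

We regard a binary matrix with $p$ rows, such as an attractor of period $p$, as the periodic sequence of its rows. For two such sequences $A=(a_t)$, $A'=(a'_t)$ and a set $S$ of columns, let
\[
\Dist(A,A',S)=\min_j\big|\{v\in S:\ a_t(v)\ne a'_{t+j}(v)\text{ for some }t\}\big|.
\]

\begin{definition}
(Minimum Discriminator for Attractors with Noisy Nodes {\bf [MinDattNN]} \cite{cheng21})\\
{\bf Input}: A set of attractors and a bound $K\ge0$ on the number of noisy nodes in each.\\
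{\bf Output}: A smallest \emph{$K$-discriminator}, that is, a smallest $S\subseteq V$ with $\Dist(A,A',S)\ge2K+1$ for all distinct attractors $A,A'$.
\end{definition}

Our input is always the set of all attractors of $F$. We write $\OPT_K$ for the optimal size, which is $\infty$ if there is no $K$-discriminator.

\subsection{Expanding Wiring Diagrams}

\begin{definition}\label{def:exp}
$G$ is \emph{$C$-expanding} if, for every $A\subseteq V$, both $|\Gamma^-(A)|$ and $|\Gamma^+(A)|$ are at least $\min\{C|A|\log n,\ (1-1/C)n\}$.
\end{definition}

This property is preserved by adding edges. Given $\varepsilon\in(0,1)$, we fix constants $\Delta,\delta\in(0,1/8)$ and $C$, in this order, so that
\begin{equation}\label{eq:const}
h(\Delta)\le\frac1{4000},\qquad 4\delta+1000\,h(4\delta)\le\Delta,\qquad h(4\delta)\le\frac\varepsilon2,\qquad C\ge\frac1\delta .
\end{equation}
In particular $C\ge4000$. Throughout, $n$ is sufficiently large, and ``w.h.p.''\ means with probability tending to 1 as $n\to\infty$. In \emph{Kauffman's model}, each node independently chooses a uniformly random set of $k$ inputs.

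\begin{proposition}\label{prop:kauff}
If $3C^2\log n\le k\le n$, the wiring diagram of Kauffman's model is w.h.p.\ $C$-expanding.
\end{proposition}
\begin{proof}
Let $|A|=a\ge1$. The set $\Gamma^-(A)$ is built by $ka$ successive draws. Each node independently belongs to $\Gamma^+(A)$ with probability at least $1-e^{-ka/n}$. Thus $|\Gamma^+(A)|$ stochastically dominates the number of distinct nodes in a Poisson number, of mean $ka$, of uniform draws. In both cases, a draw is new with probability at least $1/C$ until $(1-1/C)n$ nodes have appeared. Hence each of $|\Gamma^\pm(A)|$ dominates $\min\{Y,(1-1/C)n\}$, where $Y$ is binomial or Poisson with mean $ka/C\ge3\kappa a$. Finally,
$\Pr(Y<\kappa a)\le e^{\kappa a}\E e^{-Y}\le e^{\kappa a-3(1-1/e)\kappa a}\le e^{-\kappa a/2}$, and $\sum_{a\ge1}n^ae^{-\kappa a/2}=o(1)$.
\end{proof}

From now on, $G$ is a fixed $C$-expanding graph, and all estimates are uniform in $G$. Note that $|\Gamma^\pm(A)|\ge\psi(|A|)$. Using $\beta(d)\le n^{2d}$ and $\beta(d)\le2^{h(d/n)n}$, we have
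\begin{equation}\label{eq:ball}
\max\{n,2^d\}\le\beta(d)\le2^{\psi(d)/2000}\qquad\text{for integers }1\le d\le\Delta n .
\end{equation}
Two states are \emph{close} if their Hamming distance is at most $\delta n$. They \emph{collide at $v$} if they agree on $\Gamma^-(v)$, so that they read the same entry of the truth table of $v$. Suppose that two states that are not close collide at every node of $B$. Then $|\Gamma^-(B)|<(1-\delta)n\le(1-1/C)n$, and therefore
\begin{equation}\label{eq:coll}
\kappa|B|\le|\Gamma^-(B)|<n .
\end{equation}

\subsection{Observation of the Initial State}

Before turning to attractors, we show that neither observability nor feedback vertex sets can give a small discriminator.

\begin{proposition}\label{prop:obs}
Every feedback vertex set of $G$ has at least $(1-1/C-o(1))n$ nodes. If all out-degrees are at most $n/2$, then w.h.p.\ the only set of sensor nodes whose readings always determine the initial state is $V$.
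\end{proposition}
\begin{proof}
Order an acyclic set of nodes topologically. Its last $\lceil n/\kappa\rceil$ nodes have at least $(1-1/C)n$ out-neighbors, none of which precedes all of them. So the set has at most $n/C+\lceil n/\kappa\rceil$ nodes.

Next, fix $u\in V$. Let $X$ count the states $x$ with $x(u)=0$ such that flipping $x(u)$ does not change $F(x)$. If $X>0$, then $u$ must be a sensor node. We have $\E X^2/(\E X)^2=\E\,2^{|B\cap\Gamma^+(u)|}$, where $B$ is the set of nodes at which two independent uniform states with $u$-th coordinate 0 collide. Close pairs contribute at most $\beta(\delta n)2^{1-n}2^{n/2}$. By (\ref{eq:coll}), the other pairs contribute at most $1+\sum_{b\ge1}n^b2^b2^{1-\kappa b}$. Chebyshev's inequality gives $\Pr(X=0)\le n^{-2}$, and we sum over $u$.
\end{proof}

\section{Discrimination of Trajectories}

\subsection{Counting Pieces of Trajectories}

The \emph{clusters} of a set $W$ of states are the connected components of the closeness relation on $W$. We call $W$ \emph{separated} if its elements are pairwise at distance greater than $4\delta n$. A union of at most four separated sets has clusters of size at most 4, because five states connected by closeness are pairwise within distance $4\delta n$.

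Let $\pi(W)$ be the maximum, over all $x\in\{0,1\}^V$, of the number of nodes at which $x$ collides with some element of $W$ that is not close to $x$. We call $W$ \emph{tame} if its clusters have size at most 4 and $\pi(W)\le\delta n$. Let $\cT_N$ be the set of tuples $z=(z_1,\dots,z_N)$ of distinct states that form a tame set. A tuple is \emph{clean} if any two of its entries are at distance greater than $4\delta n$ and collide at no node.

For a tuple $z$, let $\Phi(z)$ be the total number of table entries that it reads, and let $\mu$ be the corresponding weight:
\[
\Phi(z)=\sum_{v\in V}\big|\{z_i|_{\Gamma^-(v)}:1\le i\le N\}\big|,\qquad \mu(\cA)=\sum_{z\in\cA}2^{-\Phi(z)} .
\]
The tuple $F(z)=(F(z_1),\dots,F(z_N))$ takes any prescribed value with probability $0$ or $2^{-\Phi(z)}$. Thus, if at most $Y$ values of $F(z)$ are declared admissible for each $z\in\cA$, then
\begin{equation}\label{eq:first}
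\E\,|\{z\in\cA:\ F(z)\text{ is admissible}\}|\le Y\mu(\cA).
\end{equation}
For clean $z$, we have $\Phi(z)=nN$ and $F(z)$ is uniform. The following key inequalities show that other tame tuples have little weight. Their proof is given in Appendix~\ref{sec:key}. Here $z_S$ is the $N\times|S|$ matrix obtained by restricting the entries of $z$ to $S$.

\begin{lemma}\label{lem:key}
Let $1\le N\le n^2$.
\begin{itemize}
\item[(a)] For every $S\subseteq V$ with $0\le r=|S|\le\log n$ and every binary $N\times r$ matrix $a$,
\[\mu\{z\in\cT_N:\ z_S=a,\ z\text{ is not clean}\}\le n^{-100}2^{-rN}.\]
\item[(b)] For every $t>0$, the set of $z\in\cT_N$ that have two entries with $H(z_i,z_j)\le n/4$ and $|\Gamma^+(D(z_i,z_j))|\ge t$ has weight at most $2^{-t/20}$.
\item[(c)] $\mu\{z\in\cT_N:\ \pi(z)>\delta n/2\}\le2^{-20n}$.
\end{itemize}
\end{lemma}

By (a), for every set $\mathcal M$ of $N\times r$ matrices and a uniformly random matrix $a$,
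\begin{equation}\label{eq:read}
\mu\{z\in\cT_N:\ z_S\in\mathcal M\}\le(1+n^{-100})\Pr(a\in\mathcal M).
\end{equation}
Also, by Hoeffding's inequality and $|\Gamma^-(v)|\ge\kappa$, a uniformly random $N$-tuple $z$ satisfies
\begin{equation}\label{eq:clean}
\Pr(z\text{ is not clean}\mid z_S)\le N^22^r(e^{-n/8}+n2^{-\kappa})=o(1).
\end{equation}

A \emph{segment} is a finite sequence $x,F(x),\dots,F^\ell(x)$. A \emph{bundle} is a nonempty set of at most $n^2$ states that is the union of at most four segments. The segments can be chosen disjoint and without repetitions. Indeed, take a representation of minimum total length. A segment with a repetition could be shortened. If two segments met, the one that ends sooner after the meeting could be shortened.

We list a bundle as a tuple $z$ by concatenating these segments. Its \emph{diagram} records $N$ and all pairs $(i,j)$ with $F(z_i)=z_j$. A state whose image is outside the bundle is an \emph{exit}. There are at most four exits, and at most $(n^2+1)^8\le n^{17}$ possible diagrams. Given $z$ and its diagram, $F(z)$ is determined by the images of the exits.

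\begin{lemma}\label{lem:tame}
With probability at least $1-2^{-10n}$, every bundle whose clusters have size at most 4 is tame.
\end{lemma}
\begin{proof}
Suppose that such a bundle has $\pi>\delta n$. Remove last states of its segments one at a time. By (\ref{eq:coll}), each removal decreases $\pi$ by less than $n/\kappa$. Hence we reach a tame bundle with $\pi>\delta n/2$. By (\ref{eq:first}) and Lemma~\ref{lem:key}(c), such a bundle exists with probability at most $n^{17}2^{4n}2^{-20n}$.
\end{proof}

\subsection{Near Returns of a Trajectory}

We call $W$ \emph{$d$-invariant} if every element of $F(W)$ is within distance $d$ of $W$.

\begin{lemma}\label{lem:inv}
W.h.p., the following holds for all $1\le d\le n$. If $W$ is a $d$-invariant bundle whose clusters have size at most 4, and $x,y\in W$ satisfy $H(x,y)\le n/4$, then
\[|\Gamma^+(D(x,y))|<1000\log\beta(d).\]
\end{lemma}
\begin{proof}
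We may assume that $d$ is an integer and, by Lemma~\ref{lem:tame}, that $W$ is tame. Each exit has at most $n^2\beta(d)$ admissible images. By (\ref{eq:first}) and Lemma~\ref{lem:key}(b), the statement fails for a given $d$ with probability at most $n^{17}(n^2\beta(d))^4\beta(d)^{-50}\le n^{-21}$.
\end{proof}

\begin{lemma}\label{lem:sep}
W.h.p., every trajectory $(x_t)_{t\ge0}$ satisfies one of the following.
\begin{itemize}
\item[(i)] The states $x_0,\dots,x_L$ are distinct and form a separated set.
\item[(ii)] The trajectory has at most $L$ distinct states, and they form a separated set.
\item[(iii)] There are $\sigma\le L$ and $\sigma<\tau\le\sigma+\log n$ such that $x_0,\dots,x_{\sigma-1},x_\tau,\dots,x_{\tau+L}$ are distinct and form a separated set, and $x_\sigma$ is within distance $4\delta n$ of an earlier state.
\end{itemize}
\end{lemma}
\begin{proof}
Assume the conclusion of Lemma~\ref{lem:inv}. Let $\sigma$ be the first time at which $x_\sigma$ is within distance $4\delta n$ of an earlier state, and put $Q=\{x_0,\dots,x_{\sigma-1}\}$. If $\sigma>L$, then (i) holds. If $\sigma\le L$ and $x_\sigma\in Q$, then (ii) holds. Otherwise, let $d_t$ be the distance from $x_t$ to $Q$, so that $1\le d_\sigma\le4\delta n$. By (\ref{eq:const}),
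\begin{equation}\label{eq:gap}
1000\log\beta(4\delta n)\le(\Delta-4\delta)n<n/2 .
\end{equation}

Firstly, $Q$ is a separated $4\delta n$-invariant bundle, and $|\Gamma^+(D(x,y))|\ge n/2$ for distinct $x,y\in Q$. By Lemma~\ref{lem:inv} and (\ref{eq:gap}), the elements of $Q$ are pairwise at distance greater than $n/4$. In particular, no state is close to two of them.

Secondly, we claim that $d_{t+1}>2d_t$ whenever $d_\sigma\le d_t\le\Delta n$. If not, $Q\cup\{x_t\}$ is a $2d_t$-invariant bundle with clusters of size at most 2. Applying Lemma~\ref{lem:inv} to $x_t$ and its nearest element of $Q$ gives
\[\psi(d_t)<1000\log\beta(2d_t)\le2000\log\beta(d_t),\]
contrary to (\ref{eq:ball}). Therefore the first time $\tau>\sigma$ with $d_\tau>\Delta n$ satisfies $\tau\le\sigma+\log n$.

Finally, let $\rho>\tau$ be the first time at which $x_\rho$ is within distance $4\delta n$ of
\[W=Q\cup\{x_{\tau-1},x_\tau,\dots,x_{\rho-1}\}.\]
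Suppose that $\rho\le\tau+L$. Then $W$ is a $4\delta n$-invariant bundle. Let $y\in Q$ be nearest to $x_{\tau-1}$, so that $H(x_{\tau-1},y)\le\Delta n$. Every close pair of distinct states of $W$ lies in $\{y,x_{\tau-1},x_\tau\}$, so the clusters have size at most 3. Since $F(y)$ is within distance $d_\sigma$ of $Q$,
\[|\Gamma^+(D(x_{\tau-1},y))|\ge H(x_\tau,F(y))\ge d_\tau-d_\sigma>(\Delta-4\delta)n .\]
This contradicts Lemma~\ref{lem:inv} and (\ref{eq:gap}). Hence $\rho>\tau+L$, and (iii) holds.
\end{proof}

\subsection{Length of Observation}

Let $S$ be a set of $r$ nodes and $0\le\theta<1/2$. Two trajectories are \emph{$(S,T,\theta)$-confusable} if $x_t(v)\ne y_t(v)$ for at most $\theta rT$ of the pairs $(t,v)$ with $0\le t<T$ and $v\in S$. For $\theta=0$, this means that their readings are identical. Put
\[T_r=\frac{2n}{r(1-h(\theta))}.\]

\begin{theorem}\label{thm:traj}
Fix $\varepsilon\in(0,1)$ and $\theta\in[0,1/2)$. There are constants $C=C(\varepsilon)$ and $c=c(\theta)$ such that the random BN on any $C$-expanding graph has the following properties.
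\begin{itemize}
\item[(a)] W.h.p., the following holds simultaneously for all $S$ with $1\le r=|S|\le\log n$ and all pairs of trajectories, where $T=\lceil(1+\varepsilon)T_r\rceil$. If $(x_t)$ and $(y_t)$ are $(S,T,\theta)$-confusable, then either $x_T=y_T$, or both $x_T$ and $y_T$ lie on attractors of period at most $c\log n$.
\item[(b)] Let $S$ be any prescribed set with $1\le r=|S|\le\log n$, and let $T=\lfloor(1-\varepsilon)T_r\rfloor$. W.h.p., there are $(S,T,\theta)$-confusable trajectories such that $x_T\ne y_T$ and neither of these states lies on an attractor of period at most $n$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Assume the conclusions of Lemmas~\ref{lem:tame} and~\ref{lem:sep}, put $P=c\log n$, and consider a counterexample. Then $x_t\ne y_t$ for all $t\le T$. For each of the two trajectories, retain the times $0\le t<T$, except for the times $\sigma\le t<\tau$ in case (iii) of Lemma~\ref{lem:sep}. The retained states form a bundle $W$ that is a union of two separated sets. Hence $W$ is tame.

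List $W$ as a tuple $z$. A \emph{marked diagram} consists of its diagram together with the first time, the last time and the index of the first state of each retained segment. There are at most $n^{c_0}$ marked diagrams, for an absolute constant $c_0$. A marked diagram determines the \emph{comparison graph}, a multigraph on the indices with an edge joining $x_t$ and $y_t$ for each time $t$ retained in both trajectories. We fix $S$ and the marked diagram, and apply (\ref{eq:first}) and (\ref{eq:read}). This allows us to treat the entries of $z_S$ as independent uniform bits. Let $U=\{x_t,y_t:t<T\}$.

{\bf Case 1}: $F(U)\not\subseteq U$. For each $t<T$, at least one of $x_t,y_t$ lies outside $\{x_j,y_j:j<t\}$, since otherwise this set would be invariant and equal to $U$. Thus each edge of the comparison graph has an endpoint that lies on no earlier edge. The graph is therefore a forest with at least $T-2\log n$ edges. Differences of uniform bits along the edges of a forest are independent and uniform. So at most $\theta rT$ disagreements occur with probability at most $2^{h(\theta)rT-r(T-2\log n)}$.

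Only the last state of a retained segment can be an exit. If a trajectory has two retained segments, the last state of the first one is mapped to within distance $4\delta n$ of $W$. Hence we may take $Y=2^{2n}(n^2\beta(4\delta n))^2$ in (\ref{eq:first}). Summing over $S$ and the marked diagrams, this case has probability at most
\[2^{2n+2h(4\delta)n-2(1+\varepsilon)n+O(\log^2n)}\le2^{-\varepsilon n+O(\log^2n)} .\]

{\bf Case 2}: $F(U)\subseteq U$. Each trajectory has at most $2T\le L$ states, so both are in case (ii) of Lemma~\ref{lem:sep}. Thus $W=U$, there are no exits, and $Y=1$. By symmetry, assume that $x_T$ is not on an attractor of period at most $P$. Then the same is true of every $x_t$ with $t<T$. Each of these states occurs at most $2T/P$ times among the first $T$ states of either trajectory, and so has degree at most $4T/P$ in the comparison graph.

Condition on the bits of all other states. The number of disagreements has conditional mean $rT/2$. Changing one bit changes this number by at most the degree of its state, and the squares of these bounds sum to at most $r(4T/P)(2T)$. The bounded differences inequality \cite{mcdiarmid} states that a function of independent variables, which changes by at most $c_i$ with the $i$-th variable, is at least $\lambda$ below its mean with probability at most $\exp(-2\lambda^2/\sum c_i^2)$. Hence this case has probability at most
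\[\sum_{r\ge1}2n^{c_0+r}\exp\big(-(1/2-\theta)^2rP/4\big),\]
which is $o(1)$ if $c$ is large in terms of $\theta$.

(b) Let $X$ count the pairs $(x_0,y_0)$ whose trajectories are $(S,T,\theta)$-confusable and for which $(x_0,\dots,x_{L-1},y_0,\dots,y_{L-1})$ is clean. As $T+n<L$, it suffices to show that $X>0$ w.h.p. Let $q$ be the probability that at most $\theta rT$ of $rT$ uniform bits are 1, so that $q\ge2^{-(1-h(\theta))rT-O(\log n)}$. A given clean $2L$-tuple forms two segments of length $L$ with probability $2^{-n(2L-2)}$. By (\ref{eq:clean}),
\[\E X=(1-o(1))2^{2n}q\ge2^{\varepsilon n}.\]
Let $X'=X$ if the conclusion of Lemma~\ref{lem:tame} holds, and $X'=0$ otherwise. Since $X\le2^{2n}$, we have $\E X'=(1-o(1))\E X$.

Two pairs counted by $X'$ give four separated segments, whose union is a tame bundle. Join two segments if they share a state, and let $j$ be the number of resulting components. All states in a component lead to the same exit or to none, so there are at most $j$ exits. We again use (\ref{eq:first}) and (\ref{eq:read}). For $j=4$, we list the four segments one after another, and the contribution to $\E X'^2$ is at most $(1+o(1))2^{4n}q^2$. For $j=3$, some segment is disjoint from all others. The $2T$ comparison edges then consist of a matching and $T$ pendant edges, and so form a forest. The contribution is at most $n^{O(1)}2^{3n}q^2$. For $j\le2$, we use only the first pair's comparisons and obtain $n^{O(1)}2^{2n}q$. Thus $\E X'^2\le(1+o(1))(\E X')^2$, and Chebyshev's inequality completes the proof.
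\end{proof}

\begin{example}
Observe any $2K+1$ nodes for $T=\lceil(1+\varepsilon)T_1\rceil$ steps. Suppose that $K$ unknown sensors report arbitrary values, and that each of the others is wrong at most $\theta T/2$ times. Two trajectories consistent with the same record have a sensor $v$ that is of the second kind for both, so they are $(\{v\},T,\theta)$-confusable. By Theorem~\ref{thm:traj}(a), the record determines the state at time $T$, unless this state lies on an attractor of period at most $c\log n$.
\end{example}

\section{Discrimination of All Attractors with Noisy Nodes}

In this section, $C$ and $c$ are the constants of Theorem~\ref{thm:traj} for $\varepsilon=1/2$ and $\theta=0$. An attractor is \emph{short} if its period is at most $P=c\log n$.

\subsection{Distribution of Short Attractors}

Let $Z=(Z_1,Z_2,\dots)$ consist of independent Poisson variables with $\E Z_p=1/p$. The \emph{Poisson family} contains, for each $p\ge1$, $Z_p$ independent uniformly random binary $p\times n$ matrices.

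\begin{lemma}\label{lem:poi}
$F$ can be coupled with the Poisson family so that w.h.p.\ the short attractors are, up to cyclic rotation of rows, exactly the matrices of the family with at most $P$ rows.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:sep} and~\ref{lem:tame}, w.h.p.\ all short attractors are separated and tame. By (\ref{eq:first}) with $Y=1$ and Lemma~\ref{lem:key}(a) with $S=\emptyset$, w.h.p.\ they are all clean.

We use \cite[Theorem 2]{agg} in the following form. Let $(I_\alpha)$ be a finite family of indicators, and let $\mathcal N_\alpha\ni\alpha$ be sets of indices such that $I_\alpha$ is independent of $(I_\gamma)_{\gamma\notin\mathcal N_\alpha}$. Then $(I_\alpha)$ is within total variation distance $4(b_1+b_2)$ of a family of independent Poisson variables with the same means, where
\[b_1=\sum_\alpha\sum_{\gamma\in\mathcal N_\alpha}\E I_\alpha\,\E I_\gamma,\qquad b_2=\sum_\alpha\sum_{\gamma\in\mathcal N_\alpha\setminus\{\alpha\}}\E I_\alpha I_\gamma .\]

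Let $\alpha$ range over the clean tuples of length $p\le P$, up to rotation, and let $I_\alpha$ indicate that $\alpha$ is an attractor. Then $\E I_\alpha=2^{-np}$. Put $\gamma\in\mathcal N_\alpha$ if some state of $\gamma$ collides with some state of $\alpha$ at some node. The independence condition holds because all other $\gamma$ read different table entries from $\alpha$. Two uniform states collide somewhere with probability at most $n2^{-\kappa}$, so $b_1\le P^4n2^{-\kappa}=o(1)$. Two distinct clean attractors are disjoint, and their union is a bundle with clusters of size at most 2. If they collide, their concatenation is not clean. By (\ref{eq:first}) and Lemmas~\ref{lem:key}(a) and~\ref{lem:tame}, $b_2\le P^2n^{-100}+2^{2n}2^{-10n}=o(1)$.

In the Poisson family, the numbers of copies of the various $\alpha$ are independent Poisson variables with means $(1/p)\cdot p2^{-np}=\E I_\alpha$. By (\ref{eq:clean}), the expected number of its matrices that have at most $P$ rows and are not clean is at most $P^3(e^{-n/8}+n2^{-\kappa})=o(1)$.
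\end{proof}

\subsection{Optimal Value of {\bf MinDattNN}}

Let $s_K^M(Z)$ be the least $s\ge2K+1$ for which one can choose $Z_p$ binary $p\times s$ matrices for each $p\le M$ so that any two have $\Dist\ge2K+1$ on their $s$ columns. This is nondecreasing in $M$. Put $s_K(Z)=\lim_{M\to\infty}s_K^M(Z)$, which depends on neither $n$ nor $G$.

\begin{theorem}\label{thm:att}
There are absolute constants $C$ and $c$ such that, for every fixed $K\ge0$, the random BN on any $C$-expanding graph has the following properties as $n\to\infty$.
\begin{itemize}
\item[(a)] W.h.p., $\Dist(A,A',S)=|S|$ for all $S\subseteq V$ and all distinct attractors $A,A'$ of which at least one has period greater than $c\log n$.
\item[(b)] Any prescribed set of $s\ge2K+1$ nodes is a $K$-discriminator for all attractors with probability at least $1-4\binom{s}{2K}2^{2K-s}-o(1)$.
\item[(c)] $\OPT_K$ converges in distribution to $s_K(Z)$, which is finite almost surely.
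\end{itemize}
In particular, these statements hold in Kauffman's model with $3C^2\log n\le k\le n$.
\end{theorem}
\begin{proof}
(a) Suppose that a node $v$ shows the same sequence on $A$ and $A'$ for some shift. This gives two $(\{v\},T,0)$-confusable trajectories with $x_T\ne y_T$, for every $T$. By Theorem~\ref{thm:traj}(a), both attractors are short.

(b) By (a) and Lemma~\ref{lem:poi}, it suffices to discriminate the Poisson family. Let $M_p$ be the number of unordered pairs of its matrices in which the larger number of rows is $p$. Then
\[\E M_p=\frac1p\sum_{i<p}\frac1i+\frac1{2p^2}\le1 .\]
For such a pair, $j$ prescribed columns all match under a common shift with probability at most $p2^{-pj}$. If the pair has $\Dist\le2K$ on $s$ columns, this happens for some $j=s-2K$ of them. Therefore the failure probability is at most
\begin{equation}\label{eq:fail}
\binom s{2K}\sum_{p\ge1}p\,2^{-p(s-2K)}\le4\binom s{2K}2^{2K-s}.
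\end{equation}

(c) The bound (\ref{eq:fail}) also bounds $\Pr(s_K(Z)>s)$, so $s_K(Z)$ is finite almost surely. Since $\sum_p1/p=\infty$, w.h.p.\ there are at least two short attractors, and then $\OPT_K\ge2K+1$. Under the coupling of Lemma~\ref{lem:poi}, it follows that w.h.p.\ $\OPT_K\ge s_K^{\lfloor P\rfloor}(Z)=s_K(Z)$.

For the reverse inequality, condition on $Z$ and put $s=s_K(Z)$. Let $q(Z)$ be the probability that $s$ random columns give $\Dist\ge2K+1$ for all pairs of the Poisson family. Almost surely $\sum_pM_p\,p2^{-p}<\infty$, so we can choose $M$ with $s\sum_{p>M}M_p\,p2^{-p}<1$. With positive probability, the $s$ columns of the finitely many matrices with at most $M$ rows have pairwise $\Dist\ge2K+1$. Conditionally on these matrices, with positive probability each of the $s$ columns discriminates each remaining pair, by the choice of $M$. Thus $q(Z)>0$.

Among $\lfloor n/s\rfloor$ disjoint sets of $s$ nodes, at least one succeeds with probability $1-(1-q(Z))^{\lfloor n/s\rfloor}\to1$. By dominated convergence, (a) and Lemma~\ref{lem:poi}, w.h.p.\ $\OPT_K\le s_K(Z)$. The last assertion follows from Proposition~\ref{prop:kauff}.
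\end{proof}

\begin{example}
We evaluate the probability that $2K+1$ sensor nodes suffice. Repeating columns shows that $s_K(Z)\le(2K+1)s_0(Z)$. If $s_K(Z)=2K+1$, each column alone discriminates all pairs. Hence $s_K(Z)=2K+1$ if and only if $s_0(Z)=1$.

Up to shift, there are $2,1,2,3,6,9,\dots$ binary sequences of least period $p=1,2,3,4,5,6,\dots$. With probability greater than $1-2\cdot10^{-4}$, no $Z_p$ with $p\ge4$ exceeds the corresponding number. In that case, $s_0(Z)=1$ if and only if
\[Z_1+\max\{Z_2-1,0\}+\max\{Z_3-2,0\}\le2,\]
because the left side is the number of constant sequences required. This inequality has probability $0.89605\ldots$. Therefore, for every fixed $K$ and to three decimal places,
\[\lim_{n\to\infty}\Pr(\OPT_K=2K+1)=0.896 .\]
The sensor nodes can also be chosen without knowing the update functions. By Theorem~\ref{thm:att}(b), any 20 prescribed nodes discriminate all attractors for $K=1$ with probability at least $0.997-o(1)$.
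\end{example}

\appendix
\section{Proof of the Key Inequalities in Lemma~\ref{lem:key}}\label{sec:key}

\paragraph{Shapes.}
The clusters of $z\in\cT_N$ partition $\{1,\dots,N\}$ into \emph{blocks} of size at most 4. The entry with the smallest index in a block is its \emph{leader}. The \emph{shape} of $z$ consists of this partition and of the difference modulo 2 between each entry and its leader. A tuple is determined by its shape and its leaders.

For a block $J$, let $D_J$ be the set of nodes on which its entries are not all equal. If $|J|\ge2$, then $1\le|D_J|\le3\delta n$. Put $g=\sum_J|\Gamma^+(D_J)|$. Only the \emph{trivial} shape, in which all blocks are singletons, has $g=0$. There are at most $N^4$ possible blocks. For each of them, at most $\beta(d)8^d$ choices of differences have $|D_J|=d$. By (\ref{eq:ball}), $\beta(d)8^d2^{-\psi(d)/2}\le\beta(d)^{-996}\le n^{-996}$, and so
\begin{equation}\label{eq:shapes}
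\sum_{\text{nontrivial shapes}}2^{-g/2}\le(1+n^{-995})^{N^4}-1\le n^{-200}.
\end{equation}

\paragraph{Collisions between blocks.}
Fix $S$, $a$ and a shape with $m$ blocks that is consistent with $z_S=a$, and order its blocks. Generate a random tuple $z$ with the prescribed differences by choosing the leaders independently and uniformly, subject to $z_S=a$. This tuple need not be tame or have the prescribed clusters. In this appendix, $\Pr$ and $\E$ refer to this experiment.

Let $B_i$ be the set of nodes at which $z_i$ collides with an entry of an earlier block. Put $R_i=|B_i|$ if $|B_i|\le\delta n$, and $R_i=0$ otherwise, and let $R=\sum_iR_i$. If $z\in\cT_N$ has the given shape, then $R_i=|B_i|$ for all $i$, because $\pi(z)\le\delta n$. A block $J$ reads at least $n+|\Gamma^+(D_J)|$ table entries, of which at most $\sum_{i\in J}|B_i|$ are read by earlier blocks. Hence $\Phi(z)\ge nm+g-R$. There are $2^{(n-r)m}$ choices of leaders. Thus every set $\cA\subseteq\cT_N$ of tuples with this shape and with $z_S=a$ satisfies
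\begin{equation}\label{eq:shape}
\mu(\cA)\le2^{-rm-g}\,\E\big[2^R{\bf 1}_{\cA}\big].
\end{equation}
We claim that
\begin{equation}\label{eq:mgf}
\E\,4^R\le1+n^{-200}.
\end{equation}
Condition on the blocks preceding $J$, and let $i\in J$. Given a set $B$ of $b$ nodes with $1\le b\le\delta n$, choose $B'\subseteq B$ of size $b'=\min\{b,\lfloor n/(2\kappa)\rfloor\}$. Then $|\Gamma^-(B')|\ge\kappa b'\ge\psi(b)/2$. If $B_i=B$, the restriction of $z_i$ to $\Gamma^-(B')$ is determined by choosing one earlier entry for each node of $B'$. Since $z_i$ is uniform outside $S$, the conditional probability that $B_i=B$ is at most
\[N^{b'}2^{r-\kappa b'}\le2^{-\kappa b'/2}\le2^{-\psi(b)/4}.\]
As $|J|\le4$, we have $4^{\sum_{i\in J}R_i}\le1+\sum_{i\in J}256^{R_i}{\bf 1}_{\{R_i\ge1\}}$. By (\ref{eq:ball}), the conditional expectation of the right side is at most
\[1+4\sum_{1\le b\le\delta n}\beta(b)\,256^b\,2^{-\psi(b)/4}\le1+4n^{-490}.\]
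Multiplying over at most $n^2$ blocks proves (\ref{eq:mgf}).

Moreover, by Hoeffding's inequality,
\begin{equation}\label{eq:far}
\Pr(\text{two entries in different blocks are within distance }n/4)\le N^22^re^{-n/8}.
\end{equation}

\paragraph{Proof of (a).}
Each block with $|J|\ge2$ contributes at least $\kappa$ to $g$ and at most 3 to $N-m$. Hence $r(N-m)\le g/2$. By (\ref{eq:shapes})--(\ref{eq:mgf}), the nontrivial shapes contribute at most $2n^{-200}2^{-rN}$. A tame tuple of trivial shape that is not clean has either $R\ge1$, or $R=0$ and two entries within distance $4\delta n$. Since $2^R{\bf 1}_{\{R\ge1\}}\le4^R-1$, these tuples contribute at most $(n^{-200}+N^22^re^{-n/8})2^{-rN}$. The total is at most $n^{-100}2^{-rN}$.

\paragraph{Proof of (b).}
From now on, $S=\emptyset$. By (\ref{eq:shapes})--(\ref{eq:mgf}) and the Cauchy--Schwarz inequality, every $\cA\subseteq\cT_N$ satisfies
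\begin{equation}\label{eq:cs}
\mu(\cA)\le2\max_{\text{shapes}}\Pr(z\in\cA\text{ and }z\text{ has the given shape})^{1/2}.
\end{equation}
We may assume that $t\le n$. If the two entries belong to the same block, then $g\ge t$, and such tuples have weight at most $2n^{-200}2^{-t/2}$. By (\ref{eq:far}) and (\ref{eq:cs}), the tuples in which they belong to different blocks have weight at most $2Ne^{-n/16}\le\frac12\,2^{-n/20}$. The sum is at most $2^{-t/20}$.

\paragraph{Proof of (c).}
Suppose that $z\in\cT_N$ has $\pi(z)>\delta n/2$, and let $x$ attain the maximum in the definition of $\pi$. Assign each counted node to one entry that is not close to $x$ and collides with $x$ there. In each block, keep only an entry with the most assigned nodes. At least $b=\lceil\delta n/8\rceil$ nodes remain, and we keep exactly $b$ of them. We obtain disjoint sets $A_i$ of total size $b$, with the indices $i$ in distinct blocks, such that $z_i$ agrees with $x$ on $\Gamma^-(A_i)$. By (\ref{eq:coll}), $|\Gamma^-(A_i)|\ge\kappa|A_i|$.

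For a fixed shape, entries in distinct blocks are independent and uniform. So for a fixed $x$ and fixed sets $A_i$ satisfying this last inequality, the agreements hold with probability at most $2^{-\kappa b}$. There are at most $2^n(nN)^b$ choices of $x$ and the sets. Therefore the probability in (\ref{eq:cs}) is at most $2^n(n^32^{-\kappa})^b=2^{-\Omega(n\log n)}$, which proves (c). \hfill$\Box$

\end{document}
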